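# Identifiability of Rooted Phylogenies under Irreversible Hierarchical Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov-modulated substitution model, a hidden class evolves along a phylogeny and controls the rates at which an observed letter changes. The existing guarantee for the tree and rates assumes a reversible, stationary process with fewer classes than letters, and it cannot locate the root. We treat any number $c\ge2$ of classes and $\kappa\ge2$ of letters, with irreversible switching and a free root distribution. On every binary tree with at least $3\lfloor\log_\kappa c\rfloor+7$ leaves, the law of one site generically determines the rooted tree, all branch lengths, the root distribution and all rates. A matching lower bound shows that the threshold is $3\log_\kappa c+O(1)$ taxa. Seven taxa suffice for 9 classes of DNA sites and for 361 classes of protein sites. The proof first recovers the hidden state from blocks of neighboring leaves. It then uses the one-way influence between the layers to find the direction of time.

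## 1 Introduction

The rules of molecular evolution change over time. A site that is nearly frozen in one lineage can evolve quickly in another, or drift toward a different base composition. Markov-modulated models, also called covarion or hidden-rates models, describe this with two layers [4, 5, 16]. A class switches on its own, and the letter mutates at rates set by the class. Only the letters at the leaves are observed. Consistent inference is possible only if their law determines the tree and the rates.

Allman and Rhodes [2, 3] proved that it generically does for reversible, stationary models with at least seven taxa and $c<\kappa$. On a known tree, they also reached $c=\kappa$ for two subfamilies. Rhodes and Sullivant [14] allowed exponentially many classes, but in mixtures, where a site never changes class. Appendix C discusses further related work.

These results leave out much of what is used in practice. For binary characters, $c<\kappa$ excludes every model with a hidden layer. Current software also permits irreversible switching and class-specific base frequencies [4]. We know of no published answer to the following question: *is the irreversible model identifiable, root included, and how many taxa does that take?*

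Li et al. [13] address a similar obstacle in time series, where one observation cannot carry a multi-layer latent state. They group neighboring observations into conditionally independent blocks, with a length matched to the size of the latent state. They then separate the layers using the conditional independences of the hierarchy. We carry this strategy from a time line to an unknown tree, without using their theorems.

On a tree, the blocks are the leaves on the two sides of an edge. We show that one edge with $\log_\kappa c+O(1)$ leaves on each side identifies the whole model, and that such an edge is necessary. Every binary tree has an edge with at least a third of the leaves on each side, and some trees have no better edge. This is the source of the constant 3.

## 2 Preliminaries

### 2.1 Hierarchical Data Generation Process

Fix $c,\kappa\ge2$. A state is a pair $(r,x)\in\Omega=[c]\times[\kappa]$ of a class and a letter, and $N=c\kappa$. The generator is

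$$Q=\operatorname{diag}(R_1,\dots,R_c)+S\otimes I_\kappa,\qquad \operatorname{tr}Q=-1. \tag{1}$$

Here $S$ and the $R_r$ are rate matrices with positive off-diagonal entries, and the trace fixes the unit of time. The $R_r$ may be unrestricted, or each may be reversible with its own stationary distribution. All results hold for both variants.

Let $F$ ($N\times\kappa$) and $E$ ($N\times c$) be the indicator matrices of the letter and the class. The letter does not influence the class, so

$$QE=ES. \tag{2}$$

Let $T$ be a rooted binary tree with $n\ge3$ labelled leaves and lengths $t_e>0$. The state at the root has a distribution $\pi>0$, and an edge $e$ has transition matrix $e^{t_eQ}$. Write $Z_v$ for the state at vertex $v$, $\pi_v$ for its law, and $X_\ell$ for the letter at leaf $\ell$. The parameter is $\theta=(Q,\pi,t)$, and $P$ is the law of $(X_1,\dots,X_n)$.

**Definition 1 (Generic Identifiability).** An *alternative* to $(T,\theta)$ is a pair $(\hat T,\hat\theta)$ from the same model with the same $P$. It is *equivalent* if $\hat T=T$, $\hat t=t$, and $(\hat Q,\hat\pi)$ differs from $(Q,\pi)$ by a permutation of the classes. The model is *generically identifiable on $n$ taxa* if, for every $T$ and almost every $\theta$, all alternatives are equivalent.

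Let $T^\circ$ be the unrooted tree obtained by merging the two edges at the root into one *root edge*. Each edge of $T^\circ$ defines a split $A|B$ of the leaves.

**Definition 2 (Available and Required Context).** Let $\delta(T)$ be the maximum of $\min(|A|,|B|)$ over the splits of $T^\circ$. Let $L$ be the least integer with

$$c\le(\kappa-1)(\kappa^{L-2}-1). \tag{3}$$

Thus $3\le L\le\lfloor\log_\kappa c\rfloor+3$. Lemma A1 gives $\delta(T)\ge\lceil n/3\rceil$.

Let $uv$ be an internal edge of $T^\circ$ with split $A|B$, where $u$ is on the side of $A$. Let the rows of $G_A$ be the conditional laws of $X_A$ given $Z_u$, and define $G_B$ from $Z_v$ in the same way. Let $K$ be the joint law of $(Z_u,Z_v)$. Arranged as a matrix, $P$ becomes

$$P_{A|B}=G_A^\top K\,G_B,\qquad 
K=\begin{cases}\operatorname{diag}(\pi_u)\,e^{sQ}&\text{if $u$ is the parent of $v$},\\ e^{sQ^\top}\operatorname{diag}(\pi)\,e^{s'Q}&\text{if $uv$ is the root edge},\end{cases} \tag{4}$$

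where $s,s'$ are the relevant lengths. In both cases $K$ is invertible. The two other branches at $u$ partition $A$ into its *fork* $A_1|A_2$. By conditional independence, each row of $G_A$ has rank one when arranged as a matrix across this fork.

### 2.2 Why do previous arguments not identify this model?

There are three obstacles. First, the rank of $P_{A|B}$ cannot detect a split with $\kappa^{|A|}\le N$, so it misses the parts of the tree near the leaves. Second, the argument of [3] applies Kruskal's theorem at two vertices, each with two large branches. Some trees near our threshold have no such vertices. Third, without reversibility a transition matrix can have several admissible logarithms, and the law of two leaves is no longer a function of their distance.

## 3 Identifiability of the Hierarchical Model

We first identify the hidden states at the ends of one edge (Theorem 1), then the dynamics of both layers (Theorem 2), and then the rooted tree (Theorem 3). Theorem 4 shows that the required context is sharp.

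In Theorems 1–3, we assume $\delta(T)\ge L$ and consider alternatives with $\delta(\hat T)\ge L$. Both conditions are automatic when $n\ge3L-2$. We write $\hat u\hat v$ for any edge of $\hat T^\circ$ whose split $A|B$ has $|A|,|B|\ge L$.

### 3.1 Identifiability of the Hidden States

**Theorem 1 (Block-wise Identifiability).** *For almost every $\theta$ and every such alternative, $A|B$ is the split of an edge $uv$ of $T^\circ$. Moreover, there are permutation matrices $\Pi_A,\Pi_B$ with*

$$\hat G_A=\Pi_AG_A,\qquad \hat G_B=\Pi_BG_B,\qquad \hat K=\Pi_AK\Pi_B^\top.$$

**Intuition and Proof Sketch.** The block $B$ reveals the row space of $G_A$. We show that the only rank-one elements of this space are multiples of the rows themselves, even when neither branch of the fork has $N$ letter patterns. Across any other partition of $A$, the space has no rank-one element. See Appendix B.1.

### 3.2 Identifiability of the Layers

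**Theorem 2 (Layer-wise Identifiability).** *For almost every $\theta$ and every such alternative, one side of the split, say $A$, is the set of leaves descending from $u$ in $T$ and from $\hat u$ in $\hat T$. The matrix $\Pi_A$ is a permutation of the classes, and $\hat Q=\Pi_AQ\Pi_A^\top$.*

**Intuition and Proof Sketch.** Property (2) holds forward in time but generically fails backward, so the two models cannot orient the edge in opposite directions. The matrix $K$ leaves only countably many candidates for $\hat Q$, and it does not depend on the length of any leaf edge. Each wrong candidate is compatible with only countably many values of that length. See Appendices B.2 and B.4.

### 3.3 Identifiability of the Rooted Tree

**Theorem 3 (Full Identifiability).** *For almost every $\theta$, every such alternative is equivalent to $(T,\theta)$. In particular, the model is generically identifiable on $n$ taxa whenever $n\ge3L-2$.*

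**Intuition and Proof Sketch.** By Theorems 1 and 2, we may treat $Q$ as known and $Z_u$ as observed. The joint law of $Z_u$ and one leaf locates their common ancestor. Adding a second leaf locates the common ancestor of the two leaves. These ancestors determine the rooted tree, including the splits that ranks cannot detect. See Appendices B.3 and B.4.

**Implication.** The root is identified without an outgroup or a molecular clock. For DNA, 7 taxa suffice for $c\le9$ and 10 taxa for $c\le45$. For binary characters, 10 taxa suffice for $c\le3$.

**Discussion on Assumptions.** Only the true parameter is assumed generic, and the shape of the tree is unrestricted. Some exceptional set is unavoidable. For example, the root is not identifiable if $Q$ is reversible and $\pi$ is stationary. That subfamily has measure zero, but Theorem 1 gives the same taxon bound for its unrooted tree.

**Corollary 1.** *Consider any of the reversible, stationary families* sCov, eCov *and* Cov *of [3], with positive rates. If $n\ge3L-2$, then the unrooted tree, its lengths and $(Q,\pi)$ are generically identifiable up to a permutation of the classes.*

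### 3.4 Necessity of the Context

**Theorem 4 (Lower Bounds).**

*(i) If $\delta(T)\le\lfloor\log_\kappa c\rfloor-4$, then almost every $\theta$ has a continuum of inequivalent alternatives on $T$ itself. This also holds for the families in Corollary 1.*

*(ii) In model (1), suppose $n\le\log_\kappa c$. For any rooted binary trees $T$ and $\hat T$, there is a nonempty open set of parameters on $T$ that have alternatives on $\hat T$.*

**Implication.** Let $n^*$ be the least $n_0\ge3$ such that the model is generically identifiable for all $n\ge n_0$. Some tree has $\delta(T)=\lceil n/3\rceil$, so Theorems 3 and 4 give

$$\boxed{\,3\lfloor\log_\kappa c\rfloor-11\;\le\; n^*\;\le\;3\lfloor\log_\kappa c\rfloor+7.\,}$$

For a known tree, the threshold is $\delta(T)=\log_\kappa c+O(1)$. Part (ii) shows that even the topology alone requires logarithmically many taxa.

### 3.5 Comparison with Existing Results

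The table compares guarantees for an unknown tree.

| Result | Classes switch | Irreversible | Root | Number of classes |
|---|---|---|---|---|
| Chang [7] | no | yes | no | $c=1$ |
| Allman–Rhodes [2, 3] | yes | no | no | $c<\kappa$, with $n\ge7$ |
| Rhodes–Sullivant [14] | no | yes | no | $c<\kappa^{\lceil n/4\rceil-1}$ |
| Theorem 3 | yes | yes | yes | $c\le(\kappa-1)(\kappa^{\lceil n/3\rceil-2}-1)$ |

The models of [7, 14] allow unrelated transition matrices on different edges, so they are not submodels of (1).

## 4 Conclusion

The irreversible Markov-modulated model is generically identifiable, together with its rooted tree, for any number of classes. The number of taxa needed is $3\log_\kappa c+O(1)$.

**Limitation:** Theorems 2 and 3 use the freedom of $\pi$. They do not cover irreversible submodels in which $\pi$ is a prescribed function of $Q$, such as the root convention of [4]. The results concern exact distributions and give no bound on sequence length.

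## Appendix A. Useful Definitions and Lemmas

We use the following standard facts.

**(F1)** A nonzero analytic function on a connected manifold has a null zero set, which is countable in dimension one. Our parameter spaces are connected, and $P$ and $G_A$ extend continuously to zero rates and zero lengths. Hence a polynomial in their entries that is nonzero at one such boundary point is nonzero almost everywhere.

**(F2)** A real-analytic set is a countable union of analytic submanifolds. By Sard's theorem, if its projection to $\mathbb R^k$ has positive measure, the projection has a smooth local section.

**(F3)** A projection of a complex constructible set is constructible (Chevalley). The Euclidean and Zariski closures of a constructible set coincide. So for any point outside the closure, some polynomial vanishes on the set but not at that point.

**(F4)** The complex $p\times q$ matrices of rank one form a manifold. Its tangent space at $a\otimes b$ is $a\otimes\mathbb C^q+\mathbb C^p\otimes b$, of dimension $p+q-1$. If two sequences on the manifold converge to $a\otimes b$, every limit of their rescaled differences lies in this space.

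**(F5)** For $Q$ as in (1) and $d>0$, all entries of $e^{dQ}$ are positive. Consequently, if $\tilde F$ is a row permutation of $F$ and $e^{dQ}\tilde F=F$ for a real $d$, then $d=0$.

The exceptional sets to which we apply Fubini's theorem are projections of $\sigma$-compact sets, and hence measurable.

**Lemma A1.** *Some internal vertex of $T^\circ$ has at most $\delta(T)$ leaves in each of its three branches. Hence $\delta(T)\ge\lceil n/3\rceil$, and equality is attained for every $n$.*

*Proof.* Orient each edge toward its larger side, breaking ties arbitrarily. A sink is an internal vertex with the stated property. For equality, join three branches whose sizes differ by at most one. ∎

## Appendix B. Proof of Theoretical Results

### B.1 Proof of Theorem 1

**Test points.** Fix a reversible rate matrix $R$ on $[\kappa]$ with positive rates and stationary law $\varpi$. Require simple eigenvalues $-\lambda_k$ and right eigenvectors $\psi_k$ without zero entries. To construct one, take an orthonormal basis of $L^2(\varpi)$ without zero entries and with $\psi_0=\mathbf 1$. Put $\lambda_0=0$, and take the other $\lambda_k$ distinct and close to 1.

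A *test point* has $S=0$, $R_r=\rho_rR$ with distinct $\rho_r>0$, $\pi=\sigma\otimes\varpi$ with $\sigma>0$, and nonnegative lengths. After rescaling time, it is a boundary point to which (F1) applies. The process there is stationary and reversible, so the root can be ignored.

Choose positive leaf lengths $t_\ell$ for which the $\kappa^n$ sums $\sum_\ell\lambda_{k_\ell}t_\ell$ are distinct. A leaf has this length unless we set it to zero. For a set $U$ of leaves, put

$$\gamma_x^U(\rho)=\bigotimes_{\ell\in U}e^{\rho t_\ell R}(x,\cdot).$$

Its pairing with $\bigotimes_\ell\psi_{k_\ell}$ is a nonzero multiple of $\exp(-\rho\sum_{\ell\in U}\lambda_{k_\ell}t_\ell)$. A nonzero real exponential sum with $m$ terms has at most $m-1$ real zeros, counted with multiplicity. Therefore, for distinct $\rho_1,\dots,\rho_k$ and $\gamma=\gamma_x^U$,

$$\dim\operatorname{span}\{\gamma(\rho_j)\}=\min(k,\kappa^{|U|}),\qquad \dim\operatorname{span}\{\gamma(\rho_j),\gamma'(\rho_j)\}=\min(2k,\kappa^{|U|}). \tag{5}$$

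In particular, the curve $\gamma$ meets any proper subspace at only countably many $\rho$.

We need two more facts for nonempty $U$. At a fixed $\rho$, the vectors $\gamma_y^U(\rho)$, $y\in[\kappa]$, are independent, because $e^{\rho tR}$ is invertible. Also,

$$\gamma_x^U(\rho)\text{ and }\gamma_y^U(\rho')\text{ are not proportional when }x\ne y. \tag{6}$$

Otherwise these probability vectors would be equal. Taking $\rho\ge\rho'$ and marginalizing to one leaf would give $e^{(\rho-\rho')tR}(x,x)=0$, which is false.

**Lemma B1.** *Let $U,V$ be disjoint and nonempty, with $|U|+|V|\ge L-1$. View $\gamma=\gamma_x^U\otimes\gamma_x^V$ as a matrix, and let $\mathcal T(\rho)$ be the tangent space (F4) at $\gamma(\rho)$. Let $w$ be any continuous function with $w(\rho)\notin\mathcal T(\rho)$. For almost every $(\rho_1,\dots,\rho_c)$:*

*(i) $\sum_r\mu_r\gamma(\rho_r)$ has rank at least two whenever $\mu\in\mathbb C^c$ has at least two nonzero entries;*

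*(ii) for each $r$, the vectors $\gamma(\rho_j)$, $j\ne r$, are independent modulo $\mathcal T(\rho_r)$, and remain so when $w(\rho_r)$ is added.*

*Proof.* Put $p=\kappa^{|U|}$ and $q=\kappa^{|V|}$. By (3), $c\le(p-1)(q-1)$, which is the codimension of $\mathcal T(\rho)$. For (ii), fix $\rho_r$ and choose the other $\rho_j$ in turn. Each $\gamma(\rho_j)$ need only avoid a proper subspace.

For (i), fix a support of size $k\ge2$. If $k\le p+q-2$, then Sylvester's inequality and (5) bound the rank below by $\min(p,k)+\min(q,k)-k\ge2$.

Now let $k\ge p+q-1$, and suppose (i) fails on a set of positive measure. By (F2), there are locally smooth nonzero coefficients $\mu_r(\rho)$ on the support such that $Y=\sum_r\mu_r(\rho)\gamma(\rho_r)$ has rank at most one. By (5), $Y\ne0$. Let $\mathcal T_Y$ be the tangent space at $Y$. Differentiating in $\rho_r$ gives

$$\gamma'(\rho_r)\in\mathcal T_Y+\operatorname{span}\{\gamma(\rho_j)\},$$

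where $r$ and $j$ range over the support. Both summands contain $Y$, so their sum has dimension at most $p+q-2+k$. This is less than $2k$. It is also less than $pq$, because $k\le(p-1)(q-1)$. This contradicts (5). ∎

**Lemma B2 (The true fork).** *Let $A$ be one side of a split of $T^\circ$, with $|A|\ge L$. For almost every $\theta$, every combination of the rows of $G_A$ with at least two nonzero coefficients has rank at least two across the fork $A_1|A_2$. In particular, $G_A$ has rank $N$.*

*Proof.* Write the rows as $a_i\otimes b_i$. The complex tuples $(a_i,b_i)_{i\in\Omega}$ that violate the conclusion form a constructible set. By (F1) and (F3), it suffices to find a test point outside its closure.

Since $L\ge3$, we may assume $|A_1|\ge2$. Give length zero to all internal edges and to one leaf $\ell_0\in A_1$. With $U=A_1\setminus\{\ell_0\}$ and $V=A_2$,

$$a_{(r,x)}=e_x\otimes\gamma_x^U(\rho_r),\qquad b_{(r,x)}=\gamma_x^V(\rho_r).$$

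Choose $\rho$ satisfying Lemma B1 for every $x$. The slice $X_{\ell_0}=x$ of a combination involves only the states with letter $x$. If the combination has rank at most one, Lemma B1(i) allows at most one nonzero coefficient per slice. By (6), at most one slice is nonzero. So the test tuple satisfies the conclusion.

Suppose that violating tuples converge to it, with unit coefficient vectors $\mu^m$. Along a subsequence, $\mu^m$ converges to a vector supported on a single state $i=(r,x)$. Rescale so that $\mu_i^m=1$. Subtract $a_i^m\otimes b_i^m$ from the combination and divide by $\max_{j\ne i}|\mu_j^m|>0$. By (F4), a further subsequence yields $\eta\ne0$ such that $\sum_{j\ne i}\eta_j\,a_j\otimes b_j$ is tangent at $a_i\otimes b_i$.

The slice $x$ of this sum lies in $\mathcal T(\rho_r)$, so its coefficients vanish by Lemma B1(ii). A slice $y\ne x$ has the form $z\otimes\gamma_x^V(\rho_r)$, so its coefficients vanish by Lemma B1(i) and (6). Thus $\eta=0$, a contradiction. ∎

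**Lemma B3 (A wrong fork).** *In the same setting, let $U'|V'$ be a partition of $A$ into nonempty sets, other than its fork. For almost every $\theta$, no nontrivial combination of the rows of $G_A$ has rank at most one across $U'|V'$.*

*Proof.* The violating tuples of rows form a constructible set. It is closed, as one sees by normalizing the coefficients. So it suffices to find one good test point.

One part of the fork, say $A_1$, meets both $U'$ and $V'$. Give length $s$ to the edge from $u$ toward $A_1$. Give length zero to the other internal edges and to one leaf $\ell_0\in A_2$. The sets $U=U'\setminus\{\ell_0\}$ and $V=V'\setminus\{\ell_0\}$ are nonempty. Row $(r,x)$ is supported on the slice $X_{\ell_0}=x$, where it equals

$$\sum_y e^{\rho_rsR}(x,y)\,a_y(\rho_r)\otimes b_y(\rho_r),\qquad a_y=\gamma_y^{A_1\cap U}\otimes\gamma_x^{A_2\cap U},\quad b_y=\gamma_y^{A_1\cap V}\otimes\gamma_x^{A_2\cap V}.$$

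This is $\gamma(\rho_r)+s\,w(\rho_r)+O(s^2)$, with $\gamma=a_x\otimes b_x$ and $w(\rho)=\rho\sum_yR_{xy}\,a_y\otimes b_y$. The $a_y$ are independent, as are the $b_y$, so $w(\rho)\notin\mathcal T(\rho)$. Choose $\rho$ satisfying Lemma B1 for every $x$.

Suppose the conclusion fails along a sequence $s\downarrow0$. Along a subsequence, a fixed slice $x$ has rank at most one and a nonzero coefficient vector $\mu$. By Lemma B1(i), after a further subsequence and rescaling, some $\mu_r=1$ and all other $\mu_j\to0$. Subtract $\gamma(\rho_r)$ from the slice and divide by $s+\max_{j\ne r}|\mu_j|$. By (F4), a limit gives

$$\eta_0w(\rho_r)+\sum_{j\ne r}\eta_j\gamma(\rho_j)\in\mathcal T(\rho_r),\qquad\eta\ne0.$$

This contradicts Lemma B1(ii). ∎

**Lemma B4 (A wrong split).** *Let $A|B$ partition the leaves, with $|A|,|B|\ge L$. If it is not a split of $T^\circ$, then $\operatorname{rank}P_{A|B}>N$ for almost every $\theta$.*

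*Proof.* The splits of a binary tree form a maximal compatible family. Hence some edge has a split $C|D$ for which $A\cap C$, $A\cap D$, $B\cap C$ and $B\cap D$ are all nonempty. Give this edge length $s$. Give length zero to the other internal edges and to leaves $\ell_A\in A\cap C$ and $\ell_B\in B\cap C$.

At the test point, $X_{\ell_A}=X_{\ell_B}$. So $P_{A|B}$ is block diagonal, with blocks $\varpi_x\Phi_x(s)$, where

$$\Phi_x(s)=\sum_{r,y}\sigma_r\,e^{\rho_rsR}(x,y)\,a_y(\rho_r)\,b_y(\rho_r)^\top,\qquad a_y=\gamma_x^{(A\cap C)\setminus\{\ell_A\}}\otimes\gamma_y^{A\cap D},$$

and $b_y$ is defined likewise from $B$. By (5), each $\Phi_x(0)$ has rank $c$.

Fix $x$ and $y_0\ne x$. By (3), $c+\kappa-1\le\kappa^{L-1}$. We can therefore choose $\rho$ so that the vectors $a_y(\rho_1)$, $y\in[\kappa]$, together with $a_x(\rho_r)$, $r\ge2$, are independent, and likewise for $b$. Take functionals $\alpha,\beta$ that equal 1 on $a_{y_0}(\rho_1)$ and $b_{y_0}(\rho_1)$, respectively, and vanish on the other listed vectors.

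Then $\alpha^\top\Phi_x(0)=0$ and $\Phi_x(0)\beta=0$. The number $\alpha^\top\Phi_x'(0)\beta$ is linear in $\sigma$, and the coefficient of $\sigma_1$ is $\rho_1R_{xy_0}>0$. Choose $\sigma$ to make this number nonzero. Border a nonsingular $c\times c$ submatrix of $\Phi_x$ by the row and column defined by $\alpha$ and $\beta$. The resulting determinant is a nonzero multiple of $s$, up to $O(s^2)$. For small $s>0$, this block therefore has rank at least $c+1$, and the others have rank at least $c$. Apply (F1). ∎

*Proof of Theorem 1.* Take $\theta$ satisfying Lemmas B2–B4 for all of the finitely many choices of sets. Equation (4) for the alternative gives $\operatorname{rank}P_{A|B}\le N$, so $A|B$ is a split of $T^\circ$. By Lemma B2 and (4), the rank is exactly $N$. Hence $\hat G_A$ has rank $N$ and the same row space as $G_A$.

The rows of $\hat G_A$ have rank one across the fork in $\hat T^\circ$. By Lemma B3, the two forks agree. By Lemma B2, each row of $\hat G_A$ is a multiple of a row of $G_A$. The rows are independent probability vectors, so $\hat G_A=\Pi_AG_A$. The same holds for $B$, and (4) then determines $\hat K$. ∎

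### B.2 Proof of Theorem 2 for Regular Alternatives

Formula (4) defines an *edge map* to $K$, with arguments $(Q,s,\pi_u)$ or $(Q,s,s',\pi)$. Call a parameter *regular* if every internal edge map is an immersion at the corresponding arguments. We treat regular alternatives first and remove this restriction in B.4.

**Lemma B5.** *The regular parameters form an open set of full measure.*

*Proof.* The arguments of an edge map depend submersively on $\theta$, because $\pi_u$ is an invertible linear image of $\pi$. By (F1), it suffices to find one point of immersion for each map.

For an ordinary edge, $K$ smoothly determines $\pi_u$ and $e^{sQ}$, and the exponential is an immersion near zero.

For the root edge, use the coordinates $(Y,s,\Delta)$, where $Y=s'Q$ and $\Delta=\operatorname{diag}(\pi)$. Set $s=0$, and let $s'\to0$ with $Q$ fixed. The differential tends to

$$(\dot Y,\dot s,\dot\Delta)\longmapsto \dot s\,Q^\top\Delta+\dot\Delta+\Delta\dot Y.$$

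Suppose this vanishes. For $r\ne r'$, the entry from $(r,x)$ to $(r',x)$ gives

$$\dot s\,S_{r'r}\,\pi_{(r',x)}/\pi_{(r,x)}=-\dot Y_{(r,x),(r',x)}.$$

By (1), the right side does not depend on $x$. Choose $\pi$ so that the ratio on the left does. Then $\dot s=0$. The off-diagonal entries and zero row sums now give $\dot Y=0$, and hence $\dot\Delta=0$. So the differential is injective for small $s'>0$. ∎

**Lemma B6.** *For almost every $Q$, the columns of the matrices $e^{dQ}F$, $d\in\mathbb R$, span $\mathbb R^N$, and $Q$ has two nonzero eigenvalues whose ratio is not rational.*

*Proof.* By (2), $\operatorname{tr}S$ is a sum of eigenvalues of $Q$. Since $\operatorname{tr}Q=-1$, the second claim holds whenever $\operatorname{tr}S$ is irrational.

The first claim says that $[F,QF,\dots,Q^{N-1}F]$ has rank $N$. Equivalently, no left eigenvector $\varphi$ of $Q$ has $\varphi F=0$. By (F1), one example suffices, and its normalization is immaterial.

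Take $S=\varepsilon S_0$, where $S_0$ has simple spectrum. Choose distributions $\varpi_r$ with $\sum_r\eta_r\varpi_r\ne0$ for every left eigenvector $\eta$ of $S_0$. Choose $R_r$ reversible with respect to $\varpi_r$, so that all $N-c$ nonzero eigenvalues of the $R_r$ are distinct.

Suppose there are unit left eigenvectors with $\varphi_\varepsilon F=0$ along a sequence $\varepsilon\to0$. A limit $\varphi$ is a left eigenvector of $\operatorname{diag}(R_r)$ with $\varphi F=0$. If its eigenvalue is nonzero, then $\varphi$ is supported on one class, and $\varphi F\ne0$. Otherwise $\varphi=(\eta_r\varpi_r)_r$ with $\eta=\lim\varphi_\varepsilon E\ne0$. By (2), $\eta$ is a left eigenvector of $S_0$, so again $\varphi F\ne0$. Both cases are contradictions. ∎

**Lemma B7.** *Let $Q$ satisfy Lemma B6. Let $(\tilde Q,\tilde F)$ come from a model (1) by any relabelling of its states. Suppose that, for uncountably many $d$, there is a real $\tilde d$ with $e^{\tilde d\tilde Q}\tilde F=e^{dQ}F$. Then $\tilde Q=Q$ and $\tilde F=F$.*

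*Proof.* The solutions $(d,\tilde d)$ have an accumulation point. The curve $\tilde d\mapsto e^{\tilde d\tilde Q}\tilde F$ is an immersion, since $\tilde Q\tilde F\ne0$. Inverting one of its entries shows that the nearby solutions lie on an analytic graph $\tilde d=\iota(d)$. By the identity theorem, the equation holds along this graph. The function $\iota$ is not constant, since $QF\ne0$.

Let $\lambda,\mu$ be the two eigenvalues from Lemma B6. Multiply by a left eigenvector $\varphi$ for $\lambda$, and select a column in which $\varphi F$ is nonzero. This gives $e^{\lambda d}=h_\lambda(\iota(d))$, where $h_\lambda$ is entire of exponential type. Define $h_\mu$ likewise. Logarithmic differentiation gives

$$\mu\,h_\lambda'/h_\lambda=\lambda\,h_\mu'/h_\mu$$

on an interval, and hence on $\mathbb C$. Logarithmic derivatives have integer residues, and $\lambda/\mu\notin\mathbb Q$. So $h_\lambda$ has no zeros. By Hadamard's factorization theorem, $h_\lambda'/h_\lambda$ is constant. Hence $\iota(d)=pd+q$.

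Differentiating the matrix equation now gives $(p\tilde Q-Q)e^{dQ}F=0$ for all $d$. Thus $p\tilde Q=Q$, and the traces give $p=1$. Finally $e^{qQ}\tilde F=F$, so (F5) gives $q=0$ and $\tilde F=F$. ∎

*Proof of Theorem 2.* **Direction of time.** If neither side is a descendant set in both trees, then the two models orient the edge in opposite directions. Say $u$ is the parent of $v$, while $\hat v$ is the parent of $\hat u$. By (2) for the alternative and Theorem 1, there are states $j\ne j'$ and a nonempty proper subset $C\subset\Omega$ with

$$\Pr(Z_u\in C\mid Z_v=j)=\Pr(Z_u\in C\mid Z_v=j').$$

With $\nu=\pi_u$ and $M=e^{sQ}$, this reads

$$\sum_{i\in C,\;k\notin C}\nu_i\nu_k\,(M_{ij}M_{kj'}-M_{ij'}M_{kj})=0.$$

The quadratic form is nonzero, since otherwise two columns of the positive invertible matrix $M$ would be proportional. There are finitely many triples $(j,j',C)$, so this case occurs only for a null set of $\pi$.

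**The generator.** Let $A$ be a common descendant set, and let $\ell\in A$. Put $\tilde Q=\Pi_A^\top\hat Q\Pi_A$ and $\tilde F=\Pi_A^\top F$. Marginalizing $\hat G_A=\Pi_AG_A$ to $\ell$ gives $e^{\hat d\tilde Q}\tilde F=e^{dQ}F$, where $d$ is the distance from $u$ to $\ell$.

Fix all true parameters except $t_\ell$, with $Q$ as in Lemma B6. Then $K$ is fixed, so $\hat K$ has finitely many possible values. The fibers of an immersion are countable. Regular alternatives therefore yield only countably many pairs $(\tilde Q,\tilde F)$ as $t_\ell$ varies. By Lemma B7, each pair other than $(Q,F)$ occurs for only countably many $t_\ell$. Fubini's theorem, applied to the finitely many choices of $\hat T$ and $A$, gives $(\tilde Q,\tilde F)=(Q,F)$ for almost every $\theta$.

So $\Pi_A$ preserves letters and rates. The classes are the connected components of the graph of letter-changing transitions. Hence $\Pi_A$ is a permutation of the classes. ∎

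### B.3 Proof of Theorem 3 for Regular Alternatives

Permute the classes so that $\hat Q=Q$ and $\Pi_A=I$. By Theorem 1, the joint law of $(Z_u,X_1,\dots,X_n)$ is then the same in both models. Let $f$ be the first column of $F$. The vector $e^{dQ}f$ is nonconstant for every real $d$.

For a leaf $\ell$, let $w=w(\ell)$ be the most recent common ancestor of $u$ and $\ell$. Let $a$ and $b$ be the distances from $w$ to $u$ and to $\ell$.

**Step 1: $\hat a=a$ and $\hat b=b$.** For $\ell\in A$, we have $a=\hat a=0$, and (F5) gives $b=\hat b$.

For $\ell\notin A$, put
$$\nu=\pi_w,\qquad \tau=a-\hat a,\qquad M=e^{\tau Q},\qquad g=e^{bQ}f,\qquad \hat g=e^{\hat bQ}f.$$
Equality of the laws of $Z_u$ gives $\hat\pi_{\hat w}=\nu M$. Equality of the laws of $(Z_u,X_\ell)$ then gives

$$\nu H=0,\qquad H=H(\tau,\hat b)=M\operatorname{diag}(\hat g)-\operatorname{diag}(g)M. \tag{7}$$

Let $\bar f\in(0,1)$ be the stationary mean of $f$. At $b=0$, all entries of $g$ are 0 or 1. So for almost every $b$, no entry of $g$ equals $\bar f$. Fix $Q$ and such a $b$. We establish three properties of $H$.

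- *For each $\tau$, only countably many $\hat b$ satisfy $\det H=0$.* Indeed, as $\hat b\to\infty$, $H$ tends to the invertible matrix $(\bar fI-\operatorname{diag}g)M$.

- *If $\tau\ne0$, then $H\ne0$.* One of $M$ and $M^{-1}$ has positive entries, so $H=0$ would force $g_i=\hat g_j$ for all $i,j$.

- *Outside a countable set of $\tau$, $\operatorname{rank}H\ge2$ for every $\hat b$.* Discard the $\tau$ for which $M$ has a zero entry. Then $H_{ij}=M_{ij}(\hat g_j-g_i)$ has no zero row or column. If $H=xy^\top$, the matrix with entries $1/M_{ij}=(\hat g_j-g_i)/(x_iy_j)$ has rank at most two. Now restrict to the four states in $\{1,2\}\times\{1,2\}$. As $\tau\downarrow0$, $M_{ij}$ has exact order $\tau^k$, where $k$ is the number of coordinates in which $i$ and $j$ differ. So $(\tau^2/M_{ij})$ tends to a matrix with exactly one nonzero entry in each row and column. By analyticity, this $4\times4$ submatrix is invertible for all but countably many $\tau$.

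Consequently, only countably many pairs $(\tau,\hat b)$ with $\tau\ne0$ have $\operatorname{rank}H\le1$. Each confines $\nu$ to a proper subspace.

The remaining singular pairs have $\operatorname{rank}H\ge2$. By (F2), they lie on countably many points and analytic arcs. Locally along an arc, choose two independent columns of $H$. The vectors annihilating these columns form a smooth family of total dimension $N-1$, whose image in $\mathbb R^N$ is null.

The solutions $\nu$ of (7) with $\tau\ne0$ thus form a null cone, which meets the simplex in a null set. Since $\nu$ is an invertible linear image of $\pi$, almost every $\theta$ forces $\tau=0$. The law of $(Z_u,X_\ell)$ then gives $e^{bQ}F=e^{\hat bQ}F$, so $b=\hat b$ by (F5).

**Step 2: common ancestors of two leaves.** Let $\ell\ne\ell'$ satisfy $w(\ell)=w(\ell')=w$. By Step 1, the same holds in the alternative. The joint law of $(Z_w,Z_u)$ is the same invertible matrix in both models. Hence the conditional law of $(X_\ell,X_{\ell'})$ given $Z_w$ is also the same.

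Let the most recent common ancestor of $\ell$ and $\ell'$ lie at distance $h$ below $w$, and at distances $\alpha$ and $\beta$ from the two leaves. Now put $\tau=h-\hat h$, $M=e^{\tau Q}$ and $g=e^{\alpha Q}f$. Comparing the conditional probabilities that both letters equal 1, and cancelling $e^{\hat hQ}$, gives

$$J(\tau)\,e^{\beta Q}f=0,\qquad J(\tau)=M\operatorname{diag}(g)-\operatorname{diag}(Mg)M. \tag{8}$$

We have $J(\tau)\mathbf 1=0$, $J(0)=0$, and

$$(J'(0)z)_i=\sum_jQ_{ij}(g_j-g_i)(z_j-z_i).$$

We claim that $J'(0)$ has rank $N-1$ for almost every $(Q,\alpha)$. Consider the boundary generator whose only transitions are $(r,x)\to(r-1,x)$ for $r\ge2$, and $(1,x)\leftrightarrow(1,1)$ for $x\ne1$. Each state $i\ne(1,1)$ has exactly one outgoing transition, and following these transitions leads to $(1,1)$. Deleting the row and column of $(1,1)$ therefore leaves a triangular matrix with diagonal entries $-(Qg)_i=-\partial_\alpha g_i$. None vanishes identically, because $g_i$ starts in $\{0,1\}$ and converges to a number in $(0,1)$. The claim follows by analyticity.

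Fix such a pair $(Q,\alpha)$. For all but countably many $\tau$, the kernel of $J(\tau)$ consists of the constant vectors. So (8) confines $\tau$ to a countable set that does not depend on $\beta$.

For each $\tau\ne0$, equation (8) fails at $\beta=\alpha$. There it reads $M(g^2)=(Mg)^2$, with entrywise squares. This contradicts the strict Jensen inequality, applied to $M$ and $g$ if $\tau>0$, and to $M^{-1}$ and $Mg$ if $\tau<0$. By analyticity, only countably many $\beta$ admit a solution with $\tau\ne0$. The two leaf lengths vary independently, so $\hat h=h$ for almost every $\theta$.

**Step 3: assembling the tree.** The depth of $u$ is the largest value of $a$ over all leaves, so it agrees in the two models. By Step 1, so do the depths of every leaf and every $w(\ell)$. If $w(\ell)\ne w(\ell')$, the most recent common ancestor of $\ell$ and $\ell'$ is the higher of these two vertices. Otherwise Step 2 gives its depth.

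The depths of the leaves and of their pairwise common ancestors determine a rooted tree with positive lengths. Hence $\hat T=T$ and $\hat t=t$. Finally, $\pi=\pi_ue^{-\operatorname{depth}(u)Q}=\hat\pi$. ∎

### B.4 Removing the Regularity Restriction

The parameter spaces of all rooted binary trees on $n$ leaves have the same dimension $m$. Suppose the map $\theta\mapsto P$ on $T$ had rank less than $m$ everywhere. By the constant rank theorem and Lemma B5, almost every $\theta$ would have a continuum of regular alternatives on $T$. At most $c!$ of them are equivalent to $\theta$, which contradicts B.3. By analyticity, $\theta\mapsto P$ is therefore an immersion almost everywhere.

The irregular parameters on any $\hat T$ form a null set. Their laws thus form a set of zero $m$-dimensional Hausdorff measure. An immersion is locally bi-Lipschitz onto its image, so the set of $\theta$ on $T$ producing one of these laws is null. Almost every $\theta$ therefore has only regular alternatives. This completes the proofs of Theorems 2 and 3. ∎

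### B.5 Proof of Corollary 1

In each of the three families, $Q$ is reversible with respect to $\pi$, and a transition changes either the class or the letter. Each parameter space is a connected analytic manifold whose closure contains all test points. So B.1 applies unchanged.

Both $K=\operatorname{diag}(\pi)e^{sQ}$ and $\hat K$ are symmetric positive definite. Hence

$$\hat K=(\hat K\hat K^\top)^{1/2}=\Pi_AK\Pi_A^\top.$$

Relabel the states of the alternative by $\Pi_A$. Row sums give $\hat\pi=\pi$. Uniqueness of the self-adjoint logarithm and the normalization give $\hat Q=Q$. Marginalizing $G_A$ to one leaf and using (F5) shows that the relabelling preserves letters. As in B.2, it permutes the classes.

For two leaves at distance $d$, the probability of equal letters is $\operatorname{tr}(F^\top\operatorname{diag}(\pi)e^{dQ}F)$. By the spectral theorem, it is strictly decreasing in $d$. So all leaf distances agree, and they determine the unrooted tree and its lengths [6]. ∎

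### B.6 Proof of Theorem 4

(i) Put $\delta=\delta(T)$, and take the vertex $v$ from Lemma A1. The law $P$ is a smooth function of the three joint laws of $Z_v$ with the leaves of one branch. These have at most $3c\kappa^{\delta+1}$ entries in total. The hypothesis gives $c\ge8\kappa^{\delta+1}$, so

$$3c\kappa^{\delta+1}<c(c-1)/2.$$

Counting the switching rates and lengths shows that each parameter space has dimension at least $c(c-1)/2$. The constant rank theorem therefore gives a positive-dimensional fiber through almost every $\theta$, while equivalence classes are finite.

(ii) Take a test point with all internal lengths zero. On either tree, its law is

$$P=\sum_{r,x}\pi_{(r,x)}\,\gamma_x^{[n]}(\rho_r),$$

and this formula remains valid when $\pi$ varies freely. Since $c\ge\kappa^n$, equation (5) shows that $\pi\mapsto P$ is a submersion between the simplices.

The law depends analytically on the rates and lengths, including across zero. Apply the implicit function theorem on $\hat T$. For all $(Q,\hat t)$ near the test point, every law in a fixed neighborhood of $P$ is attained by some $\hat\pi>0$. All admissible parameters on $T$ that are close enough to the test point have laws in this neighborhood. Choosing $\hat t>0$ gives the required alternatives. ∎

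## Appendix C. Related Works

**Identifiability from conditionally independent blocks.** The principle goes back to Kruskal [12], and to Hu and Schennach [10] in operator form. Allman, Matias and Rhodes [1] grouped many small observations into large views. From Li et al. [13] we take the plan of first recovering a multi-layer state from a sufficient context and then exploiting its hierarchy. Searching a subspace for rank-one matrices is standard in tensor decomposition [9]. Lemma B1(i) is a version of the trisecant lemma, proved by the classical tangent-space method [8], for points on one exponential curve.

**Identifiability in phylogenetics.** The closest work is [3]. It introduces the recovery of a covarion generator from one central edge, followed by the distance argument used in Corollary 1. Rank tests for hidden-state models appear in [2]. The contraction of all but one edge in Lemma B4 follows [14], whose mixture results are extended in [11]. Steel, Székely and Hendy [15] showed that unrestricted rate variation can hide the topology. Theorem 4(ii) is an open-set analogue for model (1). Yap and Speed [17] used nonstationarity to root trees in models without hidden classes.
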